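# The capacity of a quantum perceptron at small threshold, to all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage problem of a quantum perceptron asks for a weight vector whose squared overlap with each of $\alpha m$ random inputs exceeds a threshold $\kappa$. Replica calculations disagree on the critical capacity $\alpha_c$ for $\kappa\to0$: one gives a finite limit, another a divergence as $\kappa^{-3/2}$. I settle the question rigorously for Gaussian inputs and spherical weights, taking the dimension $m$ to infinity first. In the real case $\alpha_c\sim\sqrt{\pi/(8\kappa)}\,\log(1/\kappa)$, and an explicit one-parameter formula $\alpha_*$ gives $\alpha_c$ to all orders in $\kappa$. The formula is not exact: for small $\kappa$ its relative error is $e^{-\kappa\alpha_*^2/2}$, up to a factor $O(\log^2\kappa)$. In the complex case I determine $\kappa\alpha_c$ up to an additive error that vanishes with $\kappa$. The leading small-$\kappa$ capacity with random labels of any bias follows.

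## I. Introduction

The storage properties of the quantum perceptron of Ref. [1] are described by the Gardner volume
$$
V=\int d\rho(\mathbf w)\prod_{\mu=1}^p\Theta\Big(\frac1m|\mathbf i^\mu\cdot\mathbf w|^2-\kappa\Big),\qquad p=\lfloor\alpha m\rfloor, \tag{1}
$$
where $\Theta$ is the step function and $\rho$ is uniform on the sphere $|\mathbf w|^2=m$. I take inputs and weights both real or both complex. The inputs have i.i.d. standard Gaussian entries, with $\mathbb E|i_k^\mu|^2=1$. Let SAT be the event that some $\mathbf w$ meets all the constraints, and for $m\to\infty$ let
$$
\alpha_c^-=\sup\{\alpha:\mathbb P(\mathrm{SAT})\to1\},\qquad \alpha_c^+=\inf\{\alpha:\mathbb P(\mathrm{SAT})\to0\}.
$$
Every statement below about $\alpha_c$ holds for both.

According to [1], $\alpha_c$ stays finite for $\kappa\to0$. Pastore [2] questioned that derivation and identified the real model with the margin problem of [3–5], whose replica-symmetric capacity is
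$$
\frac12\Big[\int_0^{\sqrt\kappa}\frac{dy\,e^{-y^2/2}}{\sqrt{2\pi}}(\sqrt\kappa-y)^2\Big]^{-1}\sim3\sqrt{\frac\pi2}\,\kappa^{-3/2}.
$$
He also warned that this is an approximation, since the transition is predicted to lie in a phase with full replica symmetry breaking [5]. The annealed estimate of [3] suggests a third behaviour, $\kappa^{-1/2}$.

To state the answer, set $\Lambda=\log(1/\kappa)$ and
$$
Z(\chi)=\operatorname{erfc}\big(\sqrt{\kappa/2}\big)+\chi\,e^{-\kappa(1-\chi^2)/2}\operatorname{erfc}\big(-\chi\sqrt{\kappa/2}\big),\qquad
\alpha_*=\min_{\chi>0:\,Z(\chi)<1}\frac{\log\chi}{\log Z(\chi)}. \tag{2}
$$

**Theorem 1 (real Gaussian inputs).** *There are constants $c,C>0$ such that, for all sufficiently small $\kappa$,*
$$
\frac{c}{\Lambda^{2}}\,e^{-\kappa\alpha_*^2/2}\le1-\frac{\alpha_c}{\alpha_*}\le C\,e^{-\kappa\alpha_*^2/2}. \tag{3}
$$
*Both bounds are $\exp[-(\pi/16+o(1))\Lambda^2]$, so $\alpha_c=\alpha_*+O(\kappa^N)$ for every $N$. In particular,*
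$$
\alpha_c=\sqrt{\frac{\pi}{8\kappa}}\Big[\Lambda+2\log\Lambda+2+\log\frac\pi8+O\Big(\frac{\log\Lambda}\Lambda\Big)\Big]. \tag{4}
$$

**Theorem 2 (complex Gaussian inputs).** *For $\kappa\to0$,*
$$
\alpha_c=\frac1\kappa\Big[\Lambda+2\log\Lambda+2+\log\frac\pi4+O(\Lambda^{-2/3})\Big]. \tag{5}
$$

Three points follow for the debate between [1] and [2]:

- The capacity diverges, as argued in [2], but replica symmetry overestimates it by a factor of order $1/(\kappa\Lambda)$ (section IV).
- The capacity with random labels, proposed in [2] as the more relevant quantity, can be deduced at leading order. For unbiased labels it tends to 2 (section VI).
- The Gaussian assumption cannot be dropped. With $\pm1$ inputs, $\mathbf w=(\sqrt m,0,\dots,0)$ is a solution for every $p$ whenever $\kappa\le1$.

The closest rigorous work I know is by Montanari, Zhong and Zhou [6]. They found the leading order of the capacity of the classical perceptron at large negative margin, combining a second moment with Stojnic's exponential form of Gordon's inequality [7]. My upper bound in the real case also uses Stojnic's method. The constraint (1) with binary weights is studied in [8]. A variational formula for the positive-temperature free energy of spherical perceptrons with bounded continuous potentials was recently proved in [9]. That formula is implicit, and I do not use it.

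The main new step is the lower bound (sections II and III). It is a second moment over solutions equipped with balanced contact forces, and it loses less than any power of $\kappa$. The idea of counting clusters or critical points in place of configurations is borrowed from work such as [10, 11].

## II. Contacts and forces

Let $d=1$ in the real case and $d=2$ in the complex case, and put
$$
n=dm,\qquad a=\alpha/d,\qquad\varepsilon=\sqrt{d\kappa},\qquad\ell=\log(1/\varepsilon).
$$
Let $X$ have rows $\sqrt d\,\mathbf i^\mu$, and from now on take $w$ of unit norm. The entries of $h=Xw$ are independent standard Gaussians in $\mathbb R^d$, and the constraints read $|h_\mu|\ge\varepsilon$. I write $\langle u,v\rangle=\sum\bar u_\mu v_\mu$.

Let $A(\cdot)$ be the density of $|h_\mu|$, that is $A(v)=\sqrt{2/\pi}\,e^{-v^2/2}$ for $d=1$ and $A(v)=ve^{-v^2/2}$ for $d=2$. Set $A=A(\varepsilon)$ and $P=\mathbb P(|h_\mu|<\varepsilon)$, so that $P\asymp A\varepsilon\asymp\varepsilon^d$.

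Throughout, $\varepsilon$ is small and is fixed while $n\to\infty$. The constants $c,C$ are absolute, while errors $o(n)$ may depend on $\varepsilon$. I use the standard singular value estimate [12], which holds over either field. Together with a union bound, it shows that for $k$ a small fixed fraction of $n$, with high probability,
$$
\text{all $k$-row submatrices of $X$ have singular values in }\sqrt n\pm C\sqrt{k\log(ep/k)}. \tag{6}
$$
Also $\|X\|\le C(\sqrt n+\sqrt p)$ with high probability.

At a solution of locally maximal margin, the contacts $|h_\mu|=\varepsilon$ carry forces $f_\mu=t_\mu h_\mu/|h_\mu|$, with $t_\mu\ge0$, such that $X^*f$ is parallel to $w$. I prescribe their law. Choose $\chi$ so that
$$
L=\varepsilon/\chi\in[\ell,3\ell],
$$
and set $b=\varepsilon\chi$. Put $T=\infty$ if $d=1$ and $T=L^{3/5}$ if $d=2$. Define a probability law $\nu$ for a single pair $(h,f)=(|h|u,tu)$ as follows. The sign or phase $u$ is uniform, and independently $(|h|,t)$ has law
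$$
\frac1Z\begin{cases}A(|h|)\,d|h| & \text{on }|h|>\varepsilon,\ t=0,\\ A\chi\,e^{bt-t^2/2}\,dt&\text{on }|h|=\varepsilon,\ 0<t<T,\end{cases}
\qquad Z=1-P+A\chi\int_0^Te^{bt-t^2/2}dt. \tag{7}
$$
For $d=1$ this is the $Z$ of Eq. (2). Fix the density $a$ by
$$
a\,\mathbb E_\nu t^2=1, \tag{8}
$$
and define
$$
\gamma=a\,\nu(t>0),\qquad\beta=ab\,\mathbb E_\nu t,\qquad\Sigma=-\log\chi+a\log Z.
$$
Integration by parts in (8) gives $1-\gamma=\beta$ for $d=1$, and $1-\gamma=\beta+O(Te^{-T^2/2})$ for $d=2$. The last error is smaller than any power of $\varepsilon$. Hence
$$
1-\gamma\asymp\beta\asymp b=\varepsilon^2/L,\qquad aA\chi\asymp1,\qquad aP\asymp L. \tag{9}
$$

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon$ be small, let $L\in[\ell,3\ell]$, and let $a$ satisfy (8). Assume that*
$$
\Sigma\ge C_0Le^{-L^2/2}\quad(d=1),\qquad\Sigma\ge C_0L^{-2/3}\quad(d=2). \tag{10}
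$$
*Then at density $\alpha=da$ the problem is satisfiable with high probability for every threshold smaller than $\kappa$.*

The proof occupies this section and the next.

### A. From rare to typical solutions

It is enough to prove, at threshold $\kappa$, that
$$
\mathbb P(\mathrm{SAT})\ge e^{-o(n)}. \tag{11}
$$
To see this I use concentration, in the manner of Frieze [13]. Let $\mathcal S=\{z:|z_\mu|\ge\varepsilon\ \forall\mu\}$ and
$$
\mathcal D=\min_{|w|=1}\operatorname{dist}(Xw,\mathcal S).
$$
This is a 1-Lipschitz function of $X$, so $\mathbb P(\mathcal D=0)\le e^{-(\mathbb E\mathcal D)^2/2}$. Thus (11) gives $\mathcal D\le\delta\sqrt n$ with high probability, for every $\delta>0$.

Let $w$ be a minimizer, let $u_\mu$ be the phase of $(Xw)_\mu$, and set $(\mathsf Av)_\mu=\operatorname{Re}[\bar u_\mu(Xv)_\mu]$. Fix $\varepsilon_0>0$. I claim that for small $\delta$ there is $v$ with $|v|\le2\delta$ and $\mathsf A(w+v)\ge\varepsilon-\varepsilon_0$ in every coordinate. If not, separation of convex sets gives a vector $y\ge0$ with
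$$
2\delta|\mathsf A^\top y|<\sum_\mu y_\mu\big(\varepsilon-\varepsilon_0-(\mathsf Aw)_\mu\big)\le\delta\sqrt n\,|y|-\varepsilon_0\|y\|_1. \tag{12}
$$
Choose $k=\lceil\delta_1n\rceil$ so that the singular values in (6) exceed $0.9\sqrt n$. Outside its $k$ largest coordinates, $y$ has norm at most $\|y\|_1/\sqrt k\le\delta|y|/(\varepsilon_0\sqrt{\delta_1})$. For small $\delta$ it follows that $|\mathsf A^\top y|=|X^*(u_\mu y_\mu)_\mu|\ge\sqrt n|y|/2$, which contradicts (12).

After normalization, $w+v$ has margin at least $(\varepsilon-\varepsilon_0)/(1+2\delta)$. This is as close to $\varepsilon$ as desired.

### B. A weighted volume

Let $\mathcal T$ be the set of $t\in\mathbb R_+^p$ for which
$$
\frac1n\sum_\mu t_\mu^2,\qquad\frac1n\sum_\mu bt_\mu,\qquad\frac1n\#\{\mu:t_\mu>v\}\quad(\text{for all }v\ge0)
$$
lie within $n^{-1/3}$ of $1$, $\beta$ and $a\nu(t>v)$, respectively. By the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities, $\nu^{\otimes p}(\mathcal T)\to1$.

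Let $\zeta=e^{-L^2}$, and let $\Pi_w$ be the projection on the real or complex orthogonal complement of $w$. I impose force balance through the weight
$$
S=\Big(1+\frac{|f|^2}{n\zeta^2}\Big)^{(n-d)/2}\exp\Big(-\frac{|\Pi_wX^*f|^2}{2n\zeta^2}\Big).
$$
Since $X\Pi_w$ is independent of $h=Xw$, the conditional mean of $S$ given $h$ is 1. Thicken the contacts to a width $\eta$ by setting
$$
Z\,m_\eta(h,dt)=1_{|h|>\varepsilon}\,\delta_0(dt)+\frac{1_{\varepsilon<|h|<\varepsilon+\eta}}{\eta A(|h|)}\,A\chi e^{bt-t^2/2}1_{0<t<T}\,dt,
$$
and define
$$
W=\int d\rho(w)\int_{\mathcal T}S\,\prod_\mu m_\eta(h_\mu,dt_\mu).
$$
Then $W>0$ implies SAT, and $\mathbb EW=\nu^{\otimes p}(\mathcal T)$. By Cauchy–Schwarz, (11) follows from
$$
\limsup_{\eta\to0}\mathbb EW^2\le e^{o(n)}. \tag{13}
$$

Consider two replicas $w,w'$. By sign or phase symmetry I may take $q=\langle w,w'\rangle\in[0,1)$. Put $\theta=\sqrt{1-q^2}$. The angle $\arcsin\theta$ has density at most $n^C\theta^{n-d-1}$. Relative to independent Gaussians, each pair of fields has the Mehler density
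$$
M_q(h,h')=\theta^{-d}\exp\Big(-\frac{|h'-qh|^2}{2\theta^2}+\frac{|h'|^2}2\Big).
$$
Define
$$
\Gamma_1=\langle f,h'-qh\rangle,\qquad\Gamma_2=\langle f',h-qh'\rangle,\qquad r=\frac{\langle f,f'\rangle}{n(1+\zeta^2)},\qquad s=\sqrt{1-|r|^2}.
$$
On $\mathcal T^2$ one has $s\ge\zeta$ for large $n$.

The components of $\Pi_wX^*f$ and $\Pi_{w'}X^*f'$ in the span of $w,w'$ have lengths $|\Gamma_1|/\theta$ and $|\Gamma_2|/\theta$. The other components are Gaussian and independent of $h,h'$. Averaging over them gives $\det(\mathbb I+F/\zeta^2)^{-(n-2d)/2}$, where $nF$ is the Gram matrix of $f,f'$. Therefore, on $\mathcal T^2$,
$$
\mathbb E[SS'\mid h,h']=e^{o(n)}s^{-n}e^{-\mathcal P},\qquad\mathcal P=\frac{|\Gamma_1|^2+|\Gamma_2|^2}{2n\zeta^2\theta^2}.
$$

The limit $\eta\to0$ at fixed $n$ can be taken inside the integral over the angle. Indeed $S$ and $S'$ are bounded, and given $h_\mu$ the density of $|h'_\mu|$ is at most $C/\theta$. Each contact of the second replica thus costs at most a constant times $1/\theta$. By (9) there are fewer than $n-d-1$ contacts for large $n$, so dominated convergence applies.

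Finally, split the range of $r$ into polynomially many cells of diameter $1/n$. From now on $r$ denotes a fixed point of a cell, and $s$ the corresponding value. Set
$$
\mathcal I(\theta,r)=\Big(\frac\theta s\Big)^n\iint e^{-\mathcal P}\prod_\mu M_q(h_\mu,h'_\mu)\,d\nu^{\otimes p}\,d\nu^{\otimes p},
$$
where the integral is restricted to $\mathcal T^2$ and to the cell of $r$. Eq. (13) is reduced to
$$
\theta^{-3}\,\mathcal I(\theta,r)\le e^{o(n)}\qquad\text{uniformly for }0<\theta\le1,\ s\ge\zeta. \tag{14}
$$

## III. Two replicas

Put
$$
\lambda=\theta/s,\qquad x=\lambda/\chi.
$$
I prove (14) in three regions, which together cover all cases.

### A. Close replicas

This region is $x\le L^{1/3}$. For $d=1$ it also includes all pairs with $\theta\le\varepsilon^{5/2}$.

Let $U=h'-qh$ and $U'=f'-rf$. Since $U=\theta^2h'-q(h-qh')$,
$$
\operatorname{Re}\langle U',U\rangle=\theta^2\varepsilon\sum_\mu t'_\mu-q\operatorname{Re}\Gamma_2-\operatorname{Re}(\bar r\Gamma_1),\qquad|U'|^2=n(s^2-2|r|^2\zeta^2)+o(n).
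$$
Insert these in the identity
$$
|U|^2=|U-\lambda U'|^2+2\lambda\operatorname{Re}\langle U',U\rangle-\lambda^2|U'|^2.
$$
Completing the squares in $\Gamma_1$ and $\Gamma_2$ gives
$$
\frac\lambda{\theta^2}\big[q\operatorname{Re}\Gamma_2+\operatorname{Re}(\bar r\Gamma_1)\big]-\mathcal P\le\frac{n\zeta^2(q^2+|r|^2)}{2s^2}.
$$
As $q^2-|r|^2\le s^2$, I obtain
$$
-\frac{|U|^2}{2\theta^2}-\mathcal P\le-\frac{|y'-y_0|^2}{2\theta^2}-n\beta x+\frac n2(1+\zeta^2)+o(n), \tag{15}
$$
where $y'=h'-\lambda f'$, and $y_0=qh-\lambda rf$ depends only on the first replica.

The variable $y'$ joins gaps and forces into one Gaussian coordinate. For a single pattern, (7) gives
$$
e^{|h'|^2/2}\,d\nu=\frac{dy'}{(2\pi)^{d/2}Z}\times\begin{cases}1&t'=0,\\x^{-1}e^{bt'-t'^2/2}\,|1-xt'/L|^{1-d}&t'>0.\end{cases}
$$
On $\mathcal T$, the product over contacts of $x^{-1}e^{bt'-t'^2/2}$ is $x^{-\gamma n+o(n)}e^{\beta n-n/2+o(n)}$.

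Let $e^{nE+o(n)}$ be an upper bound for the factor $\prod_\mu|1-xt'_\mu/L|^{1-d}$ times the number of admissible $(h',f')$ with a given image $y'$. The Gaussian integral over $y'$ then yields
$$
\log\mathcal I\le n\Big[-\Sigma+(1-\gamma)\log x+\beta(1-x)+\frac{\zeta^2}2+E\Big]+o(n)(1+|\log x|). \tag{16}
$$
Here $x\le1/(\chi\zeta)$. For $x\to0$, the term $n(1-\gamma)\log x$ absorbs both $o(n)|\log x|$ and the factor $\theta^{-3}\le(x\chi\zeta)^{-3}$ in (14). It remains to bound $E$.

*Complex case.* Since $xT/L\le L^{-1/15}$, the map $(h',f')\mapsto y'$ is injective, and
$$
\prod_\mu(1-xt'_\mu/L)^{-1}\le e^{2x\sum_\mu t'_\mu/L}\le e^{CnL^{-2/3}}.
$$
By (9), the bracket in (16) is at most $-\Sigma+CL^{-2/3}$.

*Real case.* The bracket is
$$
-\Sigma-\beta(x-1-\log x)+\zeta^2/2+E.
$$
Almost every $y'_\mu$ has exactly two preimages. Their fields have opposite signs, and exactly one of them has $t'_\mu>\varepsilon/\lambda=L/x$. On $\mathcal T$ that choice is made for at most $\delta n+o(n)$ patterns, where $\delta=a\nu(t>L/x)$. So one may take $E=\delta\log(ea/\delta)$. There are three ranges.

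- If $x\le1+L^{-2}$, then $\delta\le Ce^{-L^2/2}/L$, and $E\le CLe^{-L^2/2}$.
- If $1+L^{-2}<x\le L^{1/3}$, then $E\le e^{-L^{4/3}/3}$. This is smaller than $\beta(x-1-\log x)$, which is at least $c\varepsilon^2L^{-5}$.
- If $x>L^{1/3}$ and $\theta\le\varepsilon^{5/2}$, I count differently. The forces of the two preimages differ by at least $2\varepsilon/\lambda$, so at most one has $|U'_\mu|<\varepsilon/\lambda$. This inequality fails for at most $\lambda^2|U'|^2/\varepsilon^2\le n\varepsilon^3+o(n)$ patterns. Choosing these patterns and their preimages gives $E\le C\varepsilon^3\ell$. This is again smaller than $\beta(x-1-\log x)$.

In all three ranges the bracket is at most $-\Sigma+CLe^{-L^2/2}$. Assumption (10) now gives (14) in this region, for both values of $d$.

### B. Intermediate distances

In the other two regions I drop $\mathcal P$ and factorize over the patterns. Define
$$
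Q_r(f,f')=\exp\Big(-\frac{|r|^2(t^2+t'^2)-2\operatorname{Re}(\bar r\bar ff')}{2s^2}\Big).
$$
On the domain of $\mathcal I$,
$$
\prod_\mu Q_r(f_\mu,f'_\mu)=e^{n|r|^2\zeta^2/s^2+o(n)}\ge e^{-o(n)},
$$
and each replica has $\gamma n+o(n)$ contacts. Hence, for $1\le\omega\le1/(\chi\zeta)$,
$$
\log\mathcal I\le n\big[\log(\theta/s)-\gamma\log\omega+a\log I\big]+o(n), \tag{17}
$$
where
$$
I=\iint M_q\,Q_r\,\omega^{(1_{t>0}+1_{t'>0})/2}\,d\nu\,d\nu=I_{00}+2I_{01}+I_{11}.
$$
The subscripts record whether the pattern is a contact in each replica.

The function $Q_r/s$ is bounded by the one-dimensional Mehler density of $(t,t')$ with correlation $|r|$. Cauchy–Schwarz for that Gaussian pair gives
$$
\iint_{\mathbb R_+^2}Q_r\,e^{b(t+t')-(t^2+t'^2)/2}\,dt\,dt'\le\pi s(1+Cb). \tag{18}
$$

Now suppose $x>L^{1/3}$ and $\theta\le\varepsilon\sqrt L$, with $\theta>\varepsilon^{5/2}$ if $d=1$. Take $\omega=x$, and put $\tau=\theta/\chi=xs\le L^{3/2}$.

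*No contact.* For independent standard Gaussians $g,g'$ in $\mathbb R^d$,
$$
Z^2I_{00}=1-P-\mathbb P(|g|\le\varepsilon<|qg+\theta g'|)\le1-P-cA\chi\min(\tau,L).
$$
Indeed, the event occurs whenever $\varepsilon-\min(\theta,\varepsilon)/2\le|g|\le\varepsilon$ and the component of $g'$ along $g$ exceeds 2.

*One contact.* Integrating out the other field gives
$$
Z^2I_{01}\le A\chi\sqrt x\int_0^\infty e^{bt-t^2/(2s^2)}dt\le CA\chi\sqrt x\,s\le CA\chi\min(\tau L^{-1/6},\sqrt\tau).
$$

*Two contacts.* One has
$$
M_q(\varepsilon u,\varepsilon u')\le\theta^{-d}e^{\varepsilon^2/2}e^{-v|u-u'|^2/2},\qquad v=q\varepsilon^2/\theta^2.
$$
The mean of the last factor over $u,u'$ is $(1+e^{-2v})/2$ for $d=1$. For $d=2$ it is at most $(2\pi v)^{-1/2}[1+C\min(1/v,1)]$, by Laplace's method. In both cases the mean of $M_q$ is at most
$$
\frac{1+C\min(\tau^2/L^2,1)}{\sqrt{2\pi}\,\theta A}.
$$
With (18) this gives
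$$
Z^2I_{11}\le A\chi\sqrt{\pi/2}\,\big[1+Cb+C\min(\tau^2/L^2,1)\big].
$$

Add the three estimates, and use $Z=1-P+A\chi\sqrt{\pi/2}\,(1+O(b))$. For large $L$ the negative term in $I_{00}$ dominates the other terms containing $\tau$, so
$$
Z^2I\le Z-A\chi\,[c\min(\tau,L)-Cb].
$$
Since $\log x\le2L^2$, the bracket in (17) is at most
$$
-\Sigma+(1-\gamma)\log x-c\min(\tau,L)+Cb\le-\Sigma+C\varepsilon^2L-c\min(\tau,L).
$$
For $d=2$ this is negative by (10). For $d=1$ it is negative because $\tau>\varepsilon^{3/2}L$.

### C. Distant replicas

Suppose $\theta>\varepsilon\sqrt L$, and take $\omega=1/s$. I compare $I$ with
$$
J=\iint M_q\,d\nu\,d\nu=I_{00}+2J_{01}+J_{11}.
$$

The law of $h$ under $\nu$ is $Z^{-1}$ times the sum of the Gaussian measure and a symmetric signed measure $\xi$. The latter is supported in $|h|\le\varepsilon$ and has total variation at most $2P$. Thus
$$
J-1=Z^{-2}\iint(M_q-1)\,d\xi\,d\xi\le CP^2q^2\theta^{-d}. \tag{19}
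$$
Here I used two facts on the support of $\xi$: that $M_q\le C\theta^{-d}$, and that $(M_q+M_{-q})/2=1+O(q^2)$ for $q\le1/2$.

For one contact, let $G(v)=\int_0^ve^{bt-t^2/2}dt$. Rescaling $t$ gives
$$
\frac{I_{01}}{J_{01}}\le s^{1/2}\,\frac{G(T/s)}{G(T)}\le s^{1/4}.
$$
The last step is trivial for $T=\infty$. Otherwise it follows from $vG'(v)/G(v)\le1/4$ for $v\ge T$. Moreover $J_{01}\ge1/(2a)$, because $\mathbb P(|q\varepsilon u+\theta g|\le\varepsilon)\le C/\sqrt L$. Hence
$$
2a(I_{01}-J_{01})\le-(1-s^{1/4})\le-|r|^2/8. \tag{20}
$$

For two contacts, $I_{11}-J_{11}$ is $(\gamma/a)^2$ times the conditional mean of $M_q(Q_r/s-1)$. By (18) this mean is at most $C\theta^{-d}$. For $|q|,|r|\le1/2$ it has bounded second derivatives in $(q,r)$, vanishes at the origin, and is even under $(q,r)\to(-q,-r)$. Consequently
$$
I_{11}-J_{11}\le C(q^2+|r|^2)\theta^{-d}/a^2. \tag{21}
$$

Now use $\log I\le I-1$, together with (9) and (19)–(21). The bracket in (17) is at most
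$$
\Big[\log\theta+\frac{C\varepsilon L}\theta q^2\Big]+\Big[-(1-\gamma)\log s-\frac{|r|^2}8+\frac CL|r|^2\Big].
$$
Since $s\ge\zeta$, one has $-\log s\le2L^2|r|^2$. The second bracket is therefore nonpositive by (9).

For $\theta\ge1/2$ the first bracket is nonpositive because $\log\theta\le-q^2/2$. On $\varepsilon\sqrt L\le\theta\le1/2$, the function $\log\theta+C\varepsilon L/\theta$ is convex in $\log\theta$ and negative at both endpoints.

This proves (14), and with it Proposition 3. ∎

## IV. Real inputs

### A. The lower bound

Let $a(\chi)$ be the density defined by (8). Integration by parts gives $a(\chi)=Z/(\chi Z')$. The ratio in (2) diverges at both ends of its range, so it has an interior minimizer $\chi_*$. Stationarity says that $a(\chi_*)=\alpha_*$.

The condition $Z<1$ forces $\chi=O(\varepsilon)$, and in that range
$$
\chi\,a(\chi)=1+O(\varepsilon),\qquad-\log Z=P-\chi+O(\varepsilon^2). \tag{22}
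$$
So $\alpha_*\ge c/\varepsilon$, and the identity $\log\chi_*=\alpha_*\log Z(\chi_*)$ becomes
$$
\alpha_*P\,(1+O(\varepsilon))=\log\alpha_*+1.
$$
Since $P=\sqrt{2\kappa/\pi}\,(1+O(\kappa))$, iteration shows that $\alpha_*$ has the expansion (4). For any $\chi=\chi_*(1+O(\varepsilon))$ it follows that, as $\kappa\to0$,
$$
L\sim\sqrt{\pi/2}\,\ell,\qquad L^2=\kappa\alpha_*^2+o(1). \tag{23}
$$

Take $\alpha=\alpha_*(1-C_1e^{-\kappa\alpha_*^2/2})$. By (22) and continuity there is $\chi=\chi_*(1+O(\varepsilon))$ with $a(\chi)=\alpha$. The minimality of $\alpha_*$ gives
$$
\Sigma\ge(\alpha_*-\alpha)\log\frac1{Z(\chi)}\ge cC_1Le^{-L^2/2}.
$$
For a large constant $C_1$, Proposition 3 shows that $\alpha_c^-\ge\alpha$ at every threshold below $\kappa$. As $\alpha$ is a continuous function of $\kappa$, the second inequality in (3) follows.

### B. The non-perturbative correction

For $0<\chi\le1$ let $Y=\chi^{-2}-1$. With $g_1$ a standard Gaussian, define
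$$
\tilde Z(\chi)=\mathbb Ee^{-Y(\varepsilon-|g_1|)_+^2/2}=1-P+A\chi\int_0^{\varepsilon/\chi}e^{\varepsilon\chi t-t^2/2}dt,\qquad\tilde\Sigma(\chi)=-\log\chi+\alpha\log\tilde Z(\chi).
$$
This has the form of a one-step replica symmetry breaking expression (for the replica theory, see [4]). It differs from (7) only in the absence of forces larger than $L$, the same forces that caused the loss in section III A.

I claim that the problem is unsatisfiable with high probability if $\tilde\Sigma$ is negative somewhere. In that case, since $\tilde\Sigma(0^+)=\infty$ and $\tilde\Sigma(1)=0$, there is a negative interior minimum. Fix $\chi$ at that minimum. Stationarity reads
$$
\alpha\,\tilde{\mathbb E}(\varepsilon-|g_1|)_+^2=\chi^2, \tag{24}
$$
where $\tilde{\mathbb E}$ denotes the Gaussian law tilted by the weight in $\tilde Z$.

Let $g_0\in\mathbb R$, $g\in\mathbb R^p$ and $g'\in\mathbb R^n$ be standard Gaussians, independent of each other and of $X$. Gordon's inequality [14] says that
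$$
\min_{|w|=1,\,z\in\mathcal S}\ \max_{|v|=1}\,[v\cdot Xw+g_0-v\cdot z]
$$
stochastically dominates the same expression with $v\cdot Xw+g_0$ replaced by $g\cdot v+g'\cdot w$. (Apply it to bounded subsets of $\mathcal S$ and take a limit.) Thus $\mathcal D+g_0$ dominates $D-|g'|$, where $D=\operatorname{dist}(g,\mathcal S)$.

Following [7], I take an exponential moment, with parameter $R=Y\chi\sqrt n$:
$$
\mathbb P(\mathrm{SAT})\le\mathbb Ee^{-R\mathcal D}\le e^{-R^2/2}\,\mathbb Ee^{R|g'|}\,\mathbb Ee^{-RD}\le\chi^{-n}e^{n(1-\chi^2)/2}\,\mathbb Ee^{-RD}. \tag{25}
$$
The last step uses $2R|g'|\le R^2/(1-\chi^2)+(1-\chi^2)|g'|^2$.

Let $\psi_n(v)=n^{-1}\log\mathbb P(D\le v\sqrt n)$. The distance $D$ is a convex function of the vector $(|g_\mu|)_\mu$, which has a log-concave density. By Prékopa's theorem that marginals of log-concave functions are log-concave [15], $\psi_n$ is concave.

Markov's inequality gives
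$$
\psi_n(v)\le\alpha\log\tilde Z+Yv^2/2+o(1).
$$
Equality holds at $v=\chi$, by (24) and the central limit theorem under the tilted law. A concave function that lies below this parabola, and comes within $\delta$ of it at $\chi$, lies below the tangent at $\chi$ up to $O(\sqrt\delta)$ on bounded intervals. (Compare the chords from $\chi$ to $\chi\pm\sqrt\delta$.) Hence, uniformly for $0\le v\le\varepsilon\sqrt\alpha$,
$$
\psi_n(v)-Y\chi v\le\alpha\log\tilde Z-(1-\chi^2)/2+o(1).
$$
Since $D\le\varepsilon\sqrt p$, integration by parts bounds $n^{-1}\log\mathbb Ee^{-RD}$ by the same right-hand side. Eq. (25) then gives $\mathbb P(\mathrm{SAT})\le e^{n\tilde\Sigma+o(n)}\to0$, which proves the claim.

Now take $\alpha=\alpha_*(1-c_1\Lambda^{-2}e^{-\kappa\alpha_*^2/2})$. At $\chi_*$ one has $Z-\tilde Z\asymp\chi_*e^{-L^2/2}/L$, so
$$
\tilde\Sigma(\chi_*)=(\alpha_*-\alpha)\log\frac1Z+\alpha\log\frac{\tilde Z}Z\le(Cc_1-c)\frac{e^{-L^2/2}}L.
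$$
This is negative for small $c_1$. The first inequality in (3) follows, and Theorem 1 is proved. ∎

## V. Complex inputs

For $d=2$ and $L\in[\ell,3\ell]$, Eq. (8) gives $aA\chi\sqrt{\pi/2}=1+O(\kappa)$. Therefore
$$
\Sigma=\frac12\Big[\log\frac{\pi\kappa\alpha^2}4+2-\kappa\alpha\Big]+O(\kappa\Lambda). \tag{26}
$$
The bracket vanishes at $\kappa\alpha=\Lambda+2\log\Lambda+2+\log(\pi/4)+O(\log\Lambda/\Lambda)$. There its slope in $\kappa\alpha$ tends to $-1$, and $L\sim\sqrt{2\pi}\,\ell$. Proposition 3 and continuity in $\kappa$ give the lower bound in (5).

The covariance inequality behind Gordon's comparison fails for complex matrices. I prove instead that
$$
\mathbb P(\mathrm{SAT})\le n^C\,\chi^{-n}\big(1-P+A\chi\sqrt{\pi/2}\big)^p\,e^{CnL^{-2/3}}. \tag{27}
$$
The exponential rate here is $\Sigma+O(L^{-2/3})$, so (26) and (27) give the upper bound in (5). The argument maximizes a random height function, as in the total curvature method of [16].

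Regard $\mathbb C^m$ as $\mathbb R^n$. Let $\phi_\mu(w)=|(Xw)_\mu|$, and let $b_\mu$ be its gradient along the unit sphere. This gradient is orthogonal to $w$ and $iw$. For a set $K$ of $k$ patterns, let $\mathcal F_K$ be the set of solutions whose contacts are exactly $K$. Let $B$ have rows $b_\mu$, $\mu\in K$, and put $\mathcal J=\sqrt{\det BB^\top}$.

The map $(X,w)\mapsto(\phi_\mu)_{\mu\in K}$ is a submersion at the level $(\varepsilon,\dots,\varepsilon)$. By parametric transversality, almost surely $B$ has rank $k$ throughout $\mathcal F_K$. A nonempty $\mathcal F_K$ is thus a manifold of dimension $j=n-1-k\ge1$.

Suppose the problem is SAT, and let $g\in\mathbb R^n$. A maximizer of $g\cdot w$ over the solutions lies in some $\mathcal F_K$, and the Lagrange conditions give
$$
g=t_0w-B^\top t,\qquad t_0\in\mathbb R,\quad t\in\mathbb R_+^k.
$$
So the images of the maps $(w,t_0,t)\mapsto g$ cover $\mathbb R^n$. Their Jacobian is $\mathcal J|\det H|$, where $H$ is the restriction to the tangent space of $\mathcal F_K$ of
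$$
\Big(t_0+\varepsilon\sum_\mu t_\mu\Big)\mathbb I-\frac1\varepsilon\sum_\mu t_\mu v_\mu v_\mu^\top,\qquad v_\mu=i(b_\mu+\varepsilon w).
$$
Bounding the determinant by the Frobenius norm gives $|\det H|\le\mathcal R^j$, with
$$
\mathcal R=|t_0|+\varepsilon\sqrt k\,|t|+\frac{(\|B\|+\varepsilon\sqrt k)^2|t|}{\varepsilon\sqrt j}.
$$
Integrating the standard Gaussian density of $g$ with the area formula yields
$$
1_{\mathrm{SAT}}\le\sum_K\int_{\mathcal F_K}dw\int\frac{dt_0\,dt}{(2\pi)^{n/2}}\,\mathcal J\,\mathcal R^j\,e^{-t_0^2/2-|B^\top t|^2/2}.
$$

At fixed $w$, the matrix $B$ is a standard $k\times(n-2)$ Gaussian matrix, independent of $Xw$. Thicken the contacts, apply the coarea formula, and let the thickness go to zero using Fatou's lemma. This bounds the mean of the term $K$ by
$$
\frac{|S^{n-1}|\,A^k(1-P)^{p-k}}{(2\pi)^{(n-1)/2}}\int_{\mathbb R_+^k}\mathbb E\big[\mathcal J^2\mathcal R^je^{-|B^\top t|^2/2}\big]\,dt, \tag{28}
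$$
where $t_0$ is now an independent standard Gaussian.

The exponential in (28) has mean $(1+|t|^2)^{-(n-2)/2}$. It tilts the law of $B$ to that of $(\mathbb I+tt^\top)^{-1/2}B$. This divides $\mathcal J^2$ by $1+|t|^2$ and does not increase $\|B\|$.

Under the original law, $\mathcal J^2$ is a product of independent chi-square variables with $j,\dots,n-2$ degrees of freedom. Together with the Gaussian tail bound for $\|B\|$, this gives
$$
(\mathbb E\mathcal J^4)^{1/2}\le n\,\frac{(n-2)!}{(j-1)!},\qquad(\mathbb E\mathcal R^{2j})^{1/2}\le\Big(\frac{Cn\sqrt{1+|t|^2}}{\varepsilon\sqrt j}\Big)^j.
$$
After Cauchy–Schwarz, the remaining integral is
$$
\int_{\mathbb R_+^k}(1+|t|^2)^{-(k+1)/2}\,dt=2^{-k-1}|S^k|.
$$
By Stirling's formula and $(n/k)^k\le e^{n-k}$,
$$
\frac{|S^{n-1}|\,(n-2)!}{(2\pi)^{(n-1)/2}}\,2^{-k}|S^k|\le n^C(\pi/2)^{k/2}n^{j/2}.
$$
Using $k+j=n-1$, the expression (28) is therefore at most
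$$
n^C\chi^{-n}\big(A\chi\sqrt{\pi/2}\big)^k(1-P)^{p-k}\Big(\frac{C(n/j)^{3/2}}L\Big)^j.
$$
The last factor is at most $e^{CnL^{-2/3}}$ for every $j$. Summing over $K$ gives (27) and proves Theorem 2. ∎

## VI. Capacity with random labels

Ref. [2] argues that the natural storage problem for this perceptron is
$$
\sigma^\mu\Big(\frac1m|\mathbf i^\mu\cdot\mathbf w|^2-\kappa\Big)\ge\kappa',\qquad\mu=1,\dots,p,
$$
with random labels $\sigma^\mu=\pm1$ and a margin $\kappa'$. Let the labels be i.i.d. and independent of the inputs, with $\mathbb P(\sigma^\mu=-1)=\varrho$. Define the capacity $\alpha_c'$ as in section I.

**Corollary 4.** *For real or complex Gaussian inputs, as $\kappa\to0$, uniformly in $0\le\varrho\le1$ and $0\le\kappa'<\kappa$,*
$$
\frac1{\alpha_c'}=(1+o(1))\Big[\varrho+\frac{1-\varrho}{\alpha_c(\kappa+\kappa')}\Big]. \tag{29}
$$

*Proof.* For the lower bound on $\alpha_c'$, choose $w$ with zero field on every negative pattern. This leaves a subspace of dimension $(1-\alpha\varrho)m+o(m)$, in which the positive inputs are still standard Gaussian. Their constraints can be met if $\alpha(1-\varrho)<(1-\alpha\varrho)\,\alpha_c^-(\kappa+\kappa')$.

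For the upper bound, put $\varepsilon^2=d(\kappa+\kappa')$. Theorems 1 and 2 give $\alpha_c(\kappa+\kappa')\sim d\ell/P$. Fix $\delta>0$ and choose $a$ by
$$
a\,[\varrho\,d\ell+(1-\varrho)P]=(1+\delta)\ell.
$$
With $k=\lceil n/\ell^2\rceil$, one has $k\log(ep/k)=O(n/\ell)$. By (6), with high probability every $k$-row submatrix of $X$ has norm at most $2\sqrt n$.

Take a net of the sphere of radius $\varepsilon/(3\ell^2)$, with at most $(9\ell^2/\varepsilon)^n$ points. Moving a solution to the nearest point of the net changes fewer than $k$ fields by more than $\varepsilon/\ell$. At that point, apart from these exceptions, the positive patterns have $|h_\mu|\ge\varepsilon(1-1/\ell)$ and the negative ones have $|h_\mu|\le2\varepsilon$.

Condition on the labels, of which $\varrho p+o(n)$ are negative with high probability. A union bound over the net and over the exceptional sets then has exponential rate at most
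$$
(1+o(1))\,\ell-(1-o(1))\,a\,[\varrho\,d\ell+(1-\varrho)P],
$$
where $o(1)$ refers to $\varepsilon\to0$. This is negative for small $\varepsilon$. ∎

For unbiased labels, (29) proves the limit $\alpha_c'\to2$ found in [2] under replica symmetry. For $\varrho=0$ it returns the diverging capacity of the volume (1). At small threshold, the capacity is therefore large only when negative labels are rare.
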